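# When Hardness Amplification Makes Learning Easy: Combined Classes and Quantum Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feldman, Lee and Servedio showed that if a class $\mathcal F$ is mildly hard to learn under the uniform distribution, then for suitable $g$ the class $\mathcal F^g$ of functions $g(f(x_1),\dots,f(x_k))$ is very hard, in both the PAC and Statistical Query models. We ask whether $\mathcal F^g$ can ever be *easier* than $\mathcal F$. With quantum statistical queries (QSQs) it can be exponentially easier. We give an explicit class that is exponentially hard even to learn weakly, yet becomes learnable in polynomial time under every combining function that is not close to a constant or a literal. More generally, for every $r$ we give a class that becomes easy exactly when $g$ has noticeable Fourier weight above degree $r$.

For learners that hold the quantum examples themselves, amplification does hold, and we determine the exact asymptotic cost of the simulation behind it. One combined example costs $\mathbf E[s]^2+2\mathbf{Var}[s]$ examples of $f$, where $s$ is the sensitivity of $g$ at a random point. Finally, we restore amplification for QSQs by using independent targets, and prove superpolynomial QSQ lower bounds for monotone formulas of depth 3 and 4.

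## 1 Introduction

**Motivation.** Write $g\otimes f$ for $g(f(x_1),\dots,f(x_k))$, and let $\mathcal F^g=\{g\otimes f:f\in\mathcal F\}$. Building on O'Donnell [18], Feldman, Lee and Servedio [9] proved that a learner for $\mathcal F^g$ whose accuracy beats the *expected bias* of $g$ yields a highly accurate learner for $\mathcal F$. Their reduction begins by manufacturing data about $g\otimes f$ from data about $f$. This is immediate for random examples and membership queries, and they give a hybrid argument for statistical queries (SQs). In all three models, therefore, access to $g\otimes f$ is worth at most polynomially more than access to $f$.

Must this always be so? To make a combined example one computes $g$ on $k$ labels and then forgets those labels. A quantum learner cannot forget for free, since discarding the labels destroys the superposition. This paper works out the consequences.

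**Quantum examples and quantum statistical queries.** The *quantum example* of $f:\{0,1\}^n\to\{\pm1\}$, introduced by Bshouty and Jackson [5], is
$$\psi_f=2^{-n/2}\sum_x|x\rangle|f(x)\rangle .$$
A quantum PAC learner receives copies of $\psi_f$. A QSQ learner, as defined by Arunachalam, Grilo and Yuen [1], submits a *query* $O$, a Hermitian operator of norm at most 1. It receives $\langle\psi_f,O\psi_f\rangle$ up to an adversarial error of at most $\tau$, the *tolerance*. A *$t$-copy* query [17] uses $\psi_f^{\otimes t}$ in place of $\psi_f$. Learners must succeed with probability $2/3$, and their running time includes the size of the circuits describing their queries. The distribution is always uniform.

**Background on QSQ learning.** Classical SQs are the diagonal QSQs, so a QSQ lower bound implies an SQ lower bound. The converse fails: parities and DNF formulas are efficiently QSQ-learnable [1]. In particular, the recent SQ lower bound for monotone DNF [10] has no QSQ analogue. Arunachalam, Havlíček and Schatzki [2] proved that quadratic forms over $\mathbb F_2$ are exponentially QSQ-hard, although they are easy to learn from quantum examples.

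**Our Results: Reversal, Exact Cost, and Repair.** Our first main result is that amplification runs backwards in the QSQ model. For every fixed $r\ge1$ there is an explicit class $\mathcal B_r$, exponentially hard to learn weakly, with the following property (Theorem 3.2). For roughly balanced $g$,

> $\mathcal B_r^g$ is learnable with polynomially many QSQs of inverse-polynomial tolerance if and only if $g$ has inverse-polynomial Fourier weight above degree $r$.

The learner is computationally efficient whenever $g$ is. For $r=1$, every nontrivial combining function destroys the hardness.

The effect is not confined to these classes. *Every* balanced class that can be efficiently identified from quantum examples becomes efficiently QSQ-learnable when combined with a suitable majority, or with any sufficiently good amplifier (Theorem 3.1).

Our second main result concerns quantum PAC learning, where amplification does hold (Theorem 4.2). For any two combining functions $g$ and $h$, we find the optimal rate at which examples of $g\otimes f$ can be converted into examples of $h\otimes f$ (Theorem 4.3). In particular, one example of $g\otimes f$ costs exactly
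$$V(g)=\mathbf E[s_g]^2+2\,\mathbf{Var}[s_g]$$
examples of $f$ in the limit, where $s_g(y)$ counts the sensitive coordinates of $g$ at $y$. Classically $k$ examples always suffice. The quantum cost is $k^2$ for parity and $\Theta(k^{3/2})$ for majority, but only $\Theta(\log^2k)$ for tribes.

Finally, the reversal is caused by using the same $f$ in every block. With independent targets $f_1,\dots,f_k$, amplification of QSQ query complexity holds (Theorem 4.5). This lets us extend both formula lower bounds of [9] to QSQs, with the same depth, size and accuracy guarantees (Theorem 5.2). New formulas are needed, because those of [9] are QSQ-learnable. Depth 3 is optimal by the DNF algorithm of [1].

**Relation to previous work.** We know of no earlier study of $\mathcal F^g$ in these quantum models, and of no earlier QSQ lower bound for small monotone formulas. Our lower bounds use the variance method of [2, 17].

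Nietner [17] showed that stabilizer states are hard for two-copy queries and easy for $O(n)$-copy queries. The classes $\mathcal B_r$ separate $r$ copies from $r+1$ for every $r$, for Boolean functions under the uniform distribution. Classically, such a separation for weak learning is impossible [3], although a hierarchy exists when the distribution is unknown [8].

Conversion rates governed by variances are familiar from the resource theory of asymmetry [13, 16, 21], and our conversion procedure follows that work. The converse theorems there assume a continuous symmetry. Boolean targets have none, and we show that a converter is nevertheless forced to respect one. That step uses a moment calculation of the kind developed for binary phase states in [4].

**Organization.** Section 2 describes combined examples and two tools for QSQs. Section 3 proves the reversal. Section 4 gives the amplification theorems and the conversion rate. Section 5 treats monotone formulas.

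## 2 Combined Examples and the QSQ Model

Let $g:\{\pm1\}^k\to\{\pm1\}$. Put $W^{\ge t}[g]=\sum_{|S|\ge t}\hat g(S)^2$ and $\mathrm{bias}(g)=(1+|\mathbf Eg|)/2$. Let $\rho$ be a random restriction that leaves each coordinate free with probability $\delta$ and otherwise fixes it uniformly. The *expected bias* is $\mathrm{ExpBias}_\delta(g)=\mathbf E_\rho[\mathrm{bias}(g_\rho)]$. By Jensen's inequality it is nonincreasing in $\delta$.

**Fact 2.1** *If $\mathrm{ExpBias}_\delta(g)\le5/8$ for some $\delta\le1/(2t)$, then $W^{\ge t}[g]\ge1/2$.*

**Proof:** We have
$$\tfrac14\ge\mathbf E_\rho|\mathbf Eg_\rho|\ge\mathbf E_\rho(\mathbf Eg_\rho)^2=\sum_S(1-\delta)^{|S|}\hat g(S)^2\ge\tfrac12\big(1-W^{\ge t}[g]\big).\qquad\square$$

Let $u=2^{-n/2}\sum_x|x\rangle$, and let $\phi_f=2^{-n/2}\sum_xf(x)|x\rangle$ be the *phase state* of $f$. Choose the orthonormal basis $e_0,e_1$ of the label qubit in which $|b\rangle=(e_0+be_1)/\sqrt2$. Then $\psi_f=(u\otimes e_0+\phi_f\otimes e_1)/\sqrt2$.

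Let $\Phi_S$ be the product state with $\phi_f$ in the blocks of $S\subseteq[k]$ and $u$ in the other blocks. The Fourier expansion of $g$ gives
$$\psi_{g\otimes f}=\frac1{\sqrt2}\Big(\Phi_\emptyset\otimes e_0+\sum_S\hat g(S)\,\Phi_S\otimes e_1\Big).\tag{1}$$
If $f$ is balanced then $\phi_f\perp u$. Call a block *occupied* if its state lies in $u^\perp$. Occupation can be measured efficiently without knowing $f$, and (1) gives the following.

**Fact 2.2** *Let $f$ be balanced, and measure which blocks of $\psi_{g\otimes f}$ are occupied. Each nonempty $S$ occurs with probability $\hat g(S)^2/2$, and the occupied blocks then hold exactly $\phi_f^{\otimes|S|}$.*

A single combined example thus contains several copies of $\phi_f$, and a single query can act on them jointly.

The next two lemmas are versions of standard arguments [1, 2, 17]. Both hold verbatim for $t$-copy queries.

**Lemma 2.3** *Let $F$ be a random target. Suppose that for every query $O$, the value $\langle\psi_F,O\psi_F\rangle$ is within $\tau$ of its mean except with probability $p$. If $(T+1)p<2/3$, then no learner making $T$ queries of tolerance $\tau$ achieves accuracy greater than*
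$$\tfrac12+\tfrac12\,\mathbf E_x|\mathbf E_FF(x)|+\tfrac\tau2 .$$

**Proof:** Fix the learner's coins and answer its first $T$ queries by their means. The resulting queries and hypothesis $h$ do not depend on $F$. The correlation $\mathbf E_x[hF]$ is the value of one more query, and its mean is at most $\mathbf E_x|\mathbf E_FF(x)|$. Except with probability $(T+1)p$, all the answers are legal and this correlation is within $\tau$ of its mean. Average over the coins. □

**Lemma 2.4** *Suppose the targets have $L$-bit names, and some measurement of $\psi_F$ outputs the name of $F$ with probability at least $p$, for every target $F$. Then $O(L/p)$ queries of tolerance $\min\{p,\epsilon\}/4$ suffice to learn to accuracy $1-\epsilon$. The learner is efficient if the measurement and the evaluation of named functions are.*

**Proof:** The probability that the outcome has a given prefix is the value of a query. Extend prefixes one bit at a time, keeping those with estimate at least $3p/4$. The prefixes of the true name survive, and at most $2/p$ prefixes of each length survive. Finally, estimate the correlation of each surviving function with the target and output the best. □

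## 3 Reversal of Hardness for Quantum Statistical Queries

We begin with the general collapse.

**Theorem 3.1** *Let $\mathcal F$ be a class of balanced functions with $L$-bit names, and suppose an algorithm outputs the name of $f$ from $\psi_f^{\otimes t}$ with probability at least $2/3$. If $\gamma=W^{\ge t}[g]>0$, then $\mathcal F^g$ is learnable to accuracy $1-\epsilon$ with $O(Lt/\gamma)$ QSQs of tolerance $\Omega(\min\{\gamma/t,\epsilon\})$. The reduction is computationally efficient.*

By Fact 2.1, any $g$ with $\mathrm{ExpBias}_{1/(2t)}(g)\le5/8$ has $\gamma\ge1/2$. Majority on an odd number $k\in\{t,t+1\}$ of inputs has $\gamma\ge\hat g([k])^2=\Omega(1/t)$.

**Proof:** By Fact 2.2, one combined example yields $t$ copies of $\phi_f$ with probability $\gamma/2$. Write $\psi_f^{\otimes t}=\sum_{j=0}^t\Psi_j$, where $\Psi_j$ is the component in which exactly $j$ labels are $e_1$.

From our copies we prepare the mixed state $\sum_j\Psi_j\Psi_j^*$ as follows. Take $t$ fresh registers in state $u\otimes(e_0+e_1)/\sqrt2$, and measure the number $j$ of labels equal to $e_1$. Controlled on the labels, swap the first $j$ copies of $\phi_f$ into the corresponding positions. The source registers end in the same state whichever positions were used, so they can be discarded.

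Let $E\succeq0$ be the measurement operator for the algorithm's correct output. By Cauchy–Schwarz,
$$\tfrac23\le\Big\|E^{1/2}\sum_j\Psi_j\Big\|^2\le(t+1)\sum_j\|E^{1/2}\Psi_j\|^2 .$$
Running the algorithm on the mixed state therefore names $f$ with overall probability at least $\gamma/(3t+3)$. Apply Lemma 2.4. □

### 3.1 A class for every Fourier degree

Fix $r\ge1$. Let $N=2^\ell\ge2(r+1)^2$, and identify $X=\{0,1\}^\ell$ linearly with the field of order $N$. Define
$$\sigma(x)=(1,x,x^3,\dots,x^{2r+1})\in\mathbb F_2^{1+(r+1)\ell}.$$
For a set or tuple $E$ of points, let $\sigma(E)$ be the sum of $\sigma$ over its entries. The vectors $\sigma(x)$ are the parity-check columns of an extended BCH code, and we use the following standard property (see, *e.g.*, [7]).

> **(BCH)** Distinct sets $E\subseteq X$ of size at most $r+1$ have distinct values $\sigma(E)$, and $E$ can be computed from $\sigma(E)$ in time $\mathrm{poly}(\ell,r)$.

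For $a\in\mathbb F_2^{1+(r+1)\ell}$ let $q_a(x)=(-1)^{a\cdot\sigma(x)}$. The class $\mathcal B_r$ consists of the balanced functions $f_a(z,x)=(-1)^zq_a(x)$ on $n=\ell+1$ bits. Their phase states are $|-\rangle\otimes N^{-1/2}\sum_xq_a(x)|x\rangle$, where $|-\rangle=(|0\rangle-|1\rangle)/\sqrt2$.

**Theorem 3.2** *Let $g$ be any combining function, and let $\gamma=W^{\ge r+1}[g]$.*

1. *If $\gamma>0$, then $\mathcal B_r^g$ is learnable to accuracy $1-\epsilon$ with $O_r(n/\gamma)$ QSQs of tolerance $\Omega_r(\min\{\gamma,\epsilon\})$. For fixed $r$, the running time is polynomial in $n,k,1/\gamma,1/\epsilon$ and the time to evaluate $g$.*
2. *If $\tau>0$ and $\tau\ge6\sqrt\gamma$, then learning $\mathcal B_r^g$ to accuracy greater than $\mathrm{bias}(g)+\tau$ requires at least $\tau^2N/(6(r+1)^6)-1$ QSQs of tolerance $\tau$.*

Taking $g$ to be the identity in part 2 shows that $\mathcal B_r$ itself is exponentially hard.

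The proof rests on two lemmas. The first says that $r+1$ copies reveal $a$. It erases the inputs by decoding, as in the interpolation algorithm of Childs, van Dam, Hung and Shparlinski [6].

**Lemma 3.3** *Let $t=r+1$, and let $A\subseteq X$ have size $\lambda N\ge2t^2$. An efficient measurement of $t$ copies of $|A|^{-1/2}\sum_{x\in A}q_a(x)|x\rangle$ outputs $a$ with probability at least $\lambda^t/(4\,t!)$.*

**Proof:** Measure whether the $t$ points are distinct. They are with probability $\zeta\ge1-t^2/(2|A|)\ge3/4$.

A tuple of distinct points is a set $E$ together with an ordering $\pi$. By (BCH), the map from the tuple to $(\sigma(E),\pi)$ is injective and efficiently invertible, so it can be applied in place. The state becomes proportional to
$$\sum_{E\subseteq A,\ |E|=t}(-1)^{a\cdot\sigma(E)}|\sigma(E)\rangle\otimes\sum_\pi|\pi\rangle .$$
Measuring the first register in the Hadamard basis gives $a$ with probability $\binom{|A|}t/(2N^t)=\zeta\lambda^t/(2\,t!)$. The lemma follows since $\zeta^2\ge1/2$. □

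The second lemma says that $r$ copies reveal almost nothing to a query, even when the number of copies is in superposition.

**Lemma 3.4** *Let*
$$\Psi_a=\sum_{j=0}^r\ \sum_{\mathbf x\in X^j}q_a(x_1)\cdots q_a(x_j)\,v_{j,\mathbf x},$$
*where the vectors $v_{j,\mathbf x}$ do not depend on $a$. Suppose that for each $j$ they are pairwise orthogonal and have squared norm at most $N^{-j}$. Then for uniform $a$ and every query $O$,*
$$\mathbf{Var}_a\langle\Psi_a,O\Psi_a\rangle\le(r+1)^6/N .$$

**Proof:** Let $\mathcal S_j=\{\sigma(E):|E|\le j\}$. We first show that for every $d\ne0$ and $j\le r$,
$$p_j:=\Pr_{\mathbf x\in X^j}[\sigma(\mathbf x)+d\in\mathcal S_j]\le(r+1)^2/N.\tag{2}$$
Clearly $p_0=0$. For $j\ge1$, fix $x_1,\dots,x_{j-1}$ and put $d'=d+\sigma(x_1,\dots,x_{j-1})$. Except with probability $p_{j-1}$ we have $d'\notin\mathcal S_{j-1}$.

In that case, suppose $d'+\sigma(x_j)=\sigma(B)$ with $|B|\le j$. Then $x_j\notin B$, since otherwise $d'=\sigma(B\setminus\{x_j\})\in\mathcal S_{j-1}$. So $x_j$ belongs to a set of size at most $j+1$ whose $\sigma$-value is $d'$. By (BCH) there is only one such set. Hence $p_j\le p_{j-1}+(j+1)/N$, which proves (2).

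Now let $w_{j,s}$ be the sum of the $v_{j,\mathbf x}$ with $\sigma(\mathbf x)=s$. For fixed $j$ these vectors are orthogonal, vanish unless $s\in\mathcal S_j$, and satisfy $\|w_{j,s}\|^2\le\Pr[\sigma(\mathbf x)=s]$. The $j$-th summand of $\Psi_a$ is $\Psi_a^j=\sum_s(-1)^{a\cdot s}w_{j,s}$. For $i\le j$,
$$\langle\Psi_a^j,O\Psi_a^i\rangle=\sum_d(-1)^{a\cdot d}c_d,\qquad c_d=\sum_s\langle w_{j,s},Ow_{i,s+d}\rangle .$$
Let $\bar w_{j,s}$ be the unit vector along $w_{j,s}$, omitting the zero vectors. For $d\ne0$, Cauchy–Schwarz gives
$$|c_d|^2\le\Big(\sum_{s:\ s+d\in\mathcal S_i}\|w_{j,s}\|^2\Big)\sum_s|\langle\bar w_{j,s},Ow_{i,s+d}\rangle|^2 .$$
Since $\mathcal S_i\subseteq\mathcal S_j$, the first factor is at most $(r+1)^2/N$ by (2). By Bessel's inequality, the second factor sums over $d$ to at most $\sum_{s'}\|Ow_{i,s'}\|^2\le1$.

By Parseval's identity, $\langle\Psi^j_a,O\Psi^i_a\rangle$ therefore has standard deviation at most $(r+1)/\sqrt N$. The terms with $i>j$ are complex conjugates of these. Adding the standard deviations of all $(r+1)^2$ terms proves the lemma. □

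**Proof of Theorem 3.2:** By Fact 2.2 and Lemma 3.3 with $A=X$, one combined example yields $a$ with probability at least $\gamma/(8(r+1)!)$. Lemma 2.4 gives part 1.

For part 2, let $\Psi_a$ be the vector (1) with the terms $|S|>r$ removed. Expand each occupied block in the vectors $|-\rangle|x\rangle$, which are orthonormal and orthogonal to $u$. This puts $\Psi_a$ in the form of Lemma 3.4, with $\mathbf x$ listing the occupied blocks' contents in order. For $j\ge1$ we have $\|v_{j,\mathbf x}\|^2=\frac12N^{-j}\sum_{|S|=j}\hat g(S)^2$, and the $j=0$ vector has norm at most 1.

The removed part has norm $\sqrt{\gamma/2}$. Removing it changes the value of a query, and also its mean, by at most $\sqrt{2\gamma}\le\tau/4$. By Chebyshev's inequality, Lemma 2.3 applies with $p=4(r+1)^6/(\tau^2N)$.

It remains to bound the mean target, which is
$$\mathbf E_a[g\otimes f_a]=\hat g(\emptyset)+\sum_{S\ne\emptyset}\hat g(S)\,(-1)^{\sum_{i\in S}z_i}\,\mathbf 1\Big[\sum_{i\in S}\sigma(x_i)=0\Big].$$
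The terms of the sum are orthogonal. Each indicator has expectation at most $1/N$, because $\sigma$ is injective. So the sum has $L_2$ norm at most $N^{-1/2}$, and the accuracy bound of Lemma 2.3 is at most $\mathrm{bias}(g)+(\tau+N^{-1/2})/2$. This proves part 2 when $\tau\ge N^{-1/2}$, and otherwise the claim is vacuous. □

The theorem of Friedgut, Kalai and Naor [11] says that every $g$ is $O(W^{\ge2}[g])$-close to a constant or a literal. The case $r=1$ therefore gives:

**Corollary 3.5** *The class $\mathcal B_1$ is exponentially hard to learn weakly from QSQs. For every $g$ that is $\eta$-far from all constants and literals, $\mathcal B_1^g$ is learnable to accuracy $1-\epsilon$ with $O(n/\eta)$ QSQs of tolerance $\Omega(\min\{\eta,\epsilon\})$.*

**Corollary 3.6** *For fixed $r$, the class $\mathcal B_r$ is learnable to any constant accuracy with $O(n)$ queries on $r+1$ copies, of constant tolerance. With queries on $r$ copies, of tolerance $\tau$, accuracy $\frac12+\tau$ requires $\Omega(\tau^22^n)-1$ queries.*

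**Proof:** Measuring the labels of $r+1$ examples in the basis $e_0,e_1$ gives $\phi_{f_a}^{\otimes(r+1)}$ with probability $2^{-r-1}$. Now apply Lemmas 3.3 and 2.4. For the lower bound, $\psi_{f_a}^{\otimes r}$ has the form in Lemma 3.4 and $\mathbf E_af_a=0$, so Lemma 2.3 applies. □

## 4 Hardness Amplification for Quantum Learners

### 4.1 Amplification in the quantum PAC setting

A learner holding many examples can use some of them to erase the labels of others. The idea of testing for an unknown state by means of copies of it is standard (see, *e.g.*, [14]).

**Lemma 4.1** *If $\mathrm{bias}(f)\le3/4$, then $\psi_{g\otimes f}^{\otimes m}$ can be prepared to trace distance $\eta$ from $O((mk/\eta)^2)$ copies of $\psi_f$. The time is polynomial in $n,m,k,1/\eta$ and the time to evaluate $g$.*

**Proof:** Let $\alpha$ and $\beta$ be the uniform superpositions over $f^{-1}(1)$ and $f^{-1}(-1)$. They are orthogonal. Take $m$ groups of $k$ examples, and compute $g$ on each group's labels into a fresh qubit. It remains to apply to each of the $mk$ examples the erasing map
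$$\alpha|1\rangle\mapsto\alpha|1\rangle,\qquad\beta|{-1}\rangle\mapsto\beta|1\rangle .$$

Measuring the labels of $O(R)$ further examples gives $R$ copies of $\alpha$, except with probability $2^{-R}$. Adjoin a control register in the uniform superposition $c$ over $\{0,\dots,R\}$. Let $U$ swap the block being treated with the $j$-th copy when the control is $j\ge1$. Let $\Pi=U^*(I\otimes cc^*)U$.

The projector $\Pi$ fixes $\alpha\otimes\alpha^{\otimes R}\otimes c$. It maps $\beta\otimes\alpha^{\otimes R}\otimes c$ to a vector of squared norm $1/(R+1)$, since the $R+1$ swapped states are orthogonal. Hence flipping the label controlled on $I-\Pi$ implements the erasing map, with the auxiliary registers unchanged, up to operator-norm error $\sqrt{2/(R+1)}$. The errors of the $mk$ uses add, so $R=O((mk/\eta)^2)$ suffices. □

**Theorem 4.2** *Suppose every $f\in\mathcal F$ has bias at most $\frac12+\frac\epsilon{8k}$, where $\epsilon\le1/2$. Suppose a quantum PAC algorithm learns $\mathcal F^g$ to accuracy $\mathrm{ExpBias}_\delta(g)+\epsilon$ in time $T$, outputting a classical circuit. Then $\mathcal F$ is quantum PAC learnable to accuracy $1-\delta$ in time polynomial in $T,n,k,1/\epsilon,1/\delta$ and the time to evaluate $g$.*

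**Proof:** The proof of Theorem 4.3 in [9] gives the following classical polynomial-time procedure. Under this bias condition, it takes random examples of $f$ and a circuit with agreement $\mathrm{ExpBias}_\delta(g)+\epsilon$ with $g\otimes f$. It outputs a $(1-\delta)$-accurate hypothesis for $f$, with any desired constant confidence.

Random examples are obtained by measuring quantum ones. Running the given learner on the output of Lemma 4.1, with $\eta=1/6$, supplies a suitable circuit with probability at least $1/2$. Repeat this a constant number of times. The procedure of [9] tests each candidate weak hypothesis before using it, so it may draw its candidates from all the circuits obtained. □

### 4.2 The exact cost of a combined example

For nonconstant $g$, define
$$I(g)=\mathbf E[s_g],\qquad V(g)=I(g)^2+2\mathbf{Var}[s_g],\qquad d(g)=\gcd\{|S|:\hat g(S)\ne0\}.$$
Let $K_g$ be the number of occupied blocks in Fact 2.2. It equals $0$ with probability at least $1/2$. The function $s_g\cdot g$ has Fourier coefficients $|S|\hat g(S)$, so Parseval's identity gives
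$$\mathbf E[K_g]=I(g)/2,\qquad\mathbf{Var}[K_g]=V(g)/4 .$$

Call $\kappa>0$ *achievable from $g$ to $h$* if there are errors $\eta_M\to0$ with the following property. For all $M$ and $n$, some quantum channel maps $\psi_{g\otimes f}^{\otimes M}$ to within trace distance $\eta_M$ of $\psi_{h\otimes f}^{\otimes\lfloor\kappa M\rfloor}$, simultaneously for all balanced $f$ on $n$ bits. We place no bound on its running time. Let $\mathrm{Rate}(g\to h)$ be the supremum of the achievable $\kappa$, or $0$ if there are none.

**Theorem 4.3** *For all nonconstant $g$ and $h$,*
$$\mathrm{Rate}(g\to h)=\begin{cases}\min\left\{\dfrac{I(g)}{I(h)},\dfrac{V(g)}{V(h)}\right\}&\text{if }d(g)\text{ divides }d(h),\\[2mm]0&\text{otherwise.}\end{cases}$$

The identity has $I=V=d=1$, and $V(g)\ge\mathbf E[s_g^2]\ge I(g)$ always. So an example of $g\otimes f$ costs $V(g)$ examples of $f$. If $d(g)=1$, as holds for every nonconstant monotone $g$, it can be exchanged back for $I(g)$ of them.

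**Proof:** Let $m=\lfloor\kappa M\rfloor$. For a unit vector $\phi\perp u$, let $A(\phi)$ and $B(\phi)$ be the $M$ input examples and the $m$ output examples defined by (1) with $\phi$ in place of $\phi_f$. If $\langle\phi,\phi'\rangle=\omega$, then
$$\langle A(\phi),A(\phi')\rangle=\mathbf E[\omega^{K_g}]^M,\qquad\langle B(\phi),B(\phi')\rangle=\mathbf E[\omega^{K_h}]^m.\tag{3}$$

*Achievability.* Suppose $d(g)$ divides $d(h)$ and $\kappa$ is smaller than both ratios. For a finitely supported distribution $P$ on the nonnegative integers, put
$$|P\rangle=\bigoplus_j\sqrt{P(j)}\,\phi^{\otimes j}\ \in\ \bigoplus_j(u^\perp)^{\otimes j}.$$
Let $P$ and $Q$ be the laws of the total number of occupied blocks in $A(\phi)$ and $B(\phi)$.

The component of $A(\phi)$ with $j$ occupied blocks is $\sqrt{P(j)}\,J_j(\phi^{\otimes j})$. Here $J_j$ places its $j$ inputs according to a fixed superposition of positions and labels. The $J_j$ are isometries with orthogonal ranges, and they do not depend on $\phi$. Thus $A(\phi)$ and $|P\rangle$ are exactly interconvertible, as are $B(\phi)$ and $|Q\rangle$.

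Both the mean and the variance of $P$ exceed those of $Q$ by $\Theta(M)$. Take the normal density whose mean and variance are these two differences. Let $Z$ be the distribution proportional to this density on the points of $d(g)\mathbb Z$ within $M^{2/3}$ of its mean. For large $M$ these points are nonnegative.

By the local limit theorem for lattice sums [19], $P$ and $Q$ are within total variation $o(1)$ of the normal densities with their respective means and variances, discretized to $d(g)\mathbb Z$ and $d(h)\mathbb Z$. We have $d(h)\mathbb Z\subseteq d(g)\mathbb Z$. Convolving the second discretization with $Z$ therefore gives, on $d(g)\mathbb Z$, Riemann sums for the convolution of two normal densities. The mesh is constant and the standard deviations are $\Theta(\sqrt M)$. It follows that $Q*Z$ is within total variation $o(1)$ of $P$, and so $\langle P|Q*Z\rangle=1-o(1)$.

Now apply the isometry that splits $j$ registers into the first $i$ and the remaining $j-i$ with amplitude
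$$\sqrt{Q(i)Z(j-i)/(Q*Z)(j)} .$$
It maps $|Q*Z\rangle$ to $|Q\rangle\otimes|Z\rangle$. Discard the second factor.

*The bound by $I$.* Suppose $\kappa$ is achievable. Channels do not increase trace distance. So if a channel has error $o(1)$ on both $\phi$ and $\phi'$, then (3) gives
$$|\mathbf E[\omega^{K_g}]|^M\le|\mathbf E[\omega^{K_h}]|^m+o(1).\tag{4}$$
For $M$ a power of two and $n$ large, there are balanced $f,f'$ with $\omega=1-1/M$. In the limit (4) reads $e^{-I(g)/2}\le e^{-\kappa I(h)/2}$, so $\kappa\le I(g)/I(h)$.

*The bounds by $V$ and $d$.* We would like to use $\omega=e^{i\theta}$, but $e^{i\theta}\phi_f$ is in general not the phase state of a Boolean function. We show that the channel $\Lambda$ must handle it anyway.

Let $f(z,x)=(-1)^zq(x)$, where $q$ is a uniformly random function on $N=2^{n-1}$ points. Put
$$\Xi_\theta=A(e^{i\theta}\phi_f)\otimes B(e^{i\theta}\phi_f),$$
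and let $D$ be its total number of blocks, which does not depend on $n$. Expand the occupied blocks in the vectors $|-\rangle|x\rangle$. Let $\Xi_\theta'$ be the part in which their points $x$ are all distinct. A union bound gives $\|\Xi_\theta-\Xi_\theta'\|^2\le D^2/N$.

Consider a matrix entry of $\mathbf E_q[\Xi_\theta'\Xi_\theta'^*]$ whose row and column carry the point sets $E$ and $E'$. It is a constant multiple of
$$e^{i\theta(|E|-|E'|)}\,\mathbf E_q\Big[\prod_{x\in E}q(x)\prod_{x\in E'}q(x)\Big],$$
which vanishes unless $E=E'$. So this matrix does not depend on $\theta$. Consequently $\mathbf E[\Xi_\theta\Xi_\theta^*]$ and $\mathbf E[\Xi_0\Xi_0^*]$ differ by $O(D/\sqrt N)$ in trace norm.

The fidelity $\langle B,\Lambda(AA^*)B\rangle$ is the expectation in the state $A\otimes B$ of a fixed observable of norm at most 1: apply $\Lambda$ to the first factor and measure the swap operator. At $\theta=0$ this fidelity is at least $1-\eta_M$ for every $f$. At any other $\theta$ its average is therefore at least $1-\eta_M-O(D/\sqrt N)$.

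Taking $n$ large in terms of $M$, we obtain an $f$ for which $\Lambda$ has error $o(1)$ on both $\phi_f$ and $e^{i\theta}\phi_f$. Thus (4) holds for $\omega=e^{i\theta}$, uniformly in $\theta$.

With $\theta=M^{-1/2}$, the limit of (4) is $e^{-V(g)/8}\le e^{-\kappa V(h)/8}$, so $\kappa\le V(g)/V(h)$.

With $\theta=2\pi/d(g)$, the left side of (4) is 1. If $d(g)$ does not divide $d(h)$, then $K_h$ takes both the value $0$ and a value not divisible by $d(g)$. The right side then tends to 0, a contradiction. □

### 4.3 Amplification in the QSQ setting with independent targets

Let $\mathcal F^{[g]}$ be the class of all functions $g(f_1(x_1),\dots,f_k(x_k))$ with $f_1,\dots,f_k\in\mathcal F$.

**Lemma 4.4** *Let $f$ be a random balanced function for which every query has variance at most $\nu$, and suppose $\mathbf E_x|\mathbf E_ff(x)|\le1-\delta$. Let $F=g(f_1(x_1),\dots,f_k(x_k))$, where the $f_i$ are independent copies of $f$. If $T+1\le\tau^2/(8k\nu)$, then $T$ queries of tolerance $\tau$ cannot learn $F$ to accuracy greater than $\mathrm{ExpBias}_\delta(g)+\tau/2$.*

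**Proof:** Fix $f_j$ for all $j\ne i$. Let $H$ be the linear map that sends $|x_i\rangle|b\rangle$ to the uniform superposition over the other blocks, with $x_i$ in block $i$ and the label computed using $b$ in place of $f_i(x_i)$. Then $\psi_F=H\psi_{f_i}$.

The images of basis vectors are unit vectors, and they are orthogonal for different $x_i$. Hence $\|H\|^2\le2$, and $H^*OH/2$ is a query on $\psi_{f_i}$. The variance of $\langle\psi_F,O\psi_F\rangle$ over $f_i$ is thus at most $4\nu$. By the Efron–Stein inequality its total variance is at most $4k\nu$, so Lemma 2.3 applies with $p=4k\nu/\tau^2$.

Put $\mu(x)=\mathbf E_ff(x)$, and extend $g$ multilinearly. Then $\mathbf E_FF=g(\mu(x_1),\dots,\mu(x_k))$. Independently for each $i$, let $y_i$ equal $\mathrm{sign}(\mu(x_i))$ with probability $|\mu(x_i)|$, and $0$ otherwise. We have $\mathbf E[y_i\mid x_i]=\mu(x_i)$. Since $\mathbf E\mu=0$, the values $\pm1$ are equally likely, and $\delta'=\Pr[y_i=0]$ is at least $\delta$. By Jensen's inequality,
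$$\mathbf E_x|\mathbf E_FF|\le\mathbf E|g(y)|=2\,\mathrm{ExpBias}_{\delta'}(g)-1\le2\,\mathrm{ExpBias}_\delta(g)-1.\qquad\square$$

**Theorem 4.5** *Let $\mathcal F$ be a class of balanced functions. Suppose $\mathcal F^{[g]}$ is learnable to accuracy $\mathrm{ExpBias}_\delta(g)+\tau$ with $T\ge1$ QSQs of tolerance $\tau$. Then $\mathcal F$ is learnable to accuracy $1-\delta$ with $O(kT\log|\mathcal F|/\tau^2)$ QSQs of tolerance $\Omega(\min\{\tau/\sqrt{kT},\delta\})$.*

Unlike its classical counterpart in [9], this theorem bounds only the queries and not the running time.

**Proof:** We use an elimination argument in the style of [20]. Let $\nu=\tau^2/(8k(T+1))$, and let $\mathcal V$ be the set of targets consistent with the answers so far. By Lemma 4.4, applied to the uniform distribution on $\mathcal V$, one of two cases holds.

*Some query has variance greater than $\nu$.* Ask it with tolerance $\sqrt\nu/2$, and let $v$ be the answer, clipped to $[-1,1]$. The value $Y$ of the query on a random member of $\mathcal V$ satisfies
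$$\nu<\mathbf E(Y-v)^2\le\nu/4+4\Pr[|Y-v|>\sqrt\nu/2].$$
So at least a $3\nu/16$ fraction of $\mathcal V$ is eliminated.

*The pointwise majority $h$ of $\mathcal V$ has average error less than $\delta/2$ over $\mathcal V$.* Then $h$ has error at most $3\delta/4$ for at least a third of $\mathcal V$. Query the error of $h$ with tolerance $\delta/8$. If the answer is at most $7\delta/8$, output $h$. Otherwise that third is eliminated.

The true target is never eliminated, so the process stops after $O(\log|\mathcal F|/\nu)$ queries. □

## 5 QSQ Learning of Depth-3 and Depth-4 Monotone Formulas

The hard classes of [9] place a parity $\chi$ on the middle layer of a cube of polylogarithmic dimension $\ell$. Let $\ell$ be even, and let $\lambda=\binom\ell{\ell/2}/2^\ell=\Theta(1/\sqrt\ell)$. Projecting one phase state onto the middle layer and measuring in the Hadamard basis gives $\chi$ with probability $\lambda^2$. By Fact 2.2 and Lemma 2.4, both classes of [9] are therefore QSQ-learnable.

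We keep the middle layer but use the functions $q_a$ with $r=1$. Identify TRUE with $+1$, and for $z_1,z_2\in\{0,1\}$ and $x\in\{0,1\}^\ell$ define
$$M_a(z_1,z_2,x)=\begin{cases}\text{TRUE}&|x|>\ell/2,\\ \text{FALSE}&|x|<\ell/2,\\ [z_1=1]&|x|=\ell/2,\ q_a(x)=1,\\ [z_2=1]&|x|=\ell/2,\ q_a(x)=-1.\end{cases}$$
Every $M_a$ is balanced and monotone. Let $\mathcal M=\{M_a\}$.

The following construction combines guessing block weights, as in [15], with the decomposition of quadratic forms in [12].

**Lemma 5.1** *Every $M_a$ has a monotone OR-AND-OR formula of size $2^{O(\ell^{2/3})}$.*

**Proof:** Split $x$ into $b=\lceil\ell^{1/3}\rceil$ groups $x^1,\dots,x^b$ of $O(\ell^{2/3})$ variables each. Squaring in the field is $\mathbb F_2$-linear, so $a\cdot\sigma(x)$ has degree at most 2 in the bits of $x$. We can therefore write it as $\sum_{i<j}Q_{ij}(x^i,x^j)$ over $\mathbb F_2$.

For nonnegative integers $w=(w_1,\dots,w_b)$ with sum $\ell/2$, and bits $c=(c_{ij})_{i<j}$, let $G_{w,c}$ be the AND over $i<j$ of the conditions
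$$|x^i|\ge w_i,\quad|x^j|\ge w_j,\quad\text{and, if both are equalities, }\ Q_{ij}(x^i,x^j)=c_{ij}.$$
Each condition is monotone, since raising one of its bits makes an inequality strict. It involves $O(\ell^{2/3})$ variables, so $G_{w,c}$ has a monotone CNF of size $2^{O(\ell^{2/3})}$.

Below the middle layer no $G_{w,c}$ holds. On the middle layer exactly one does, and it has $(-1)^{\sum c_{ij}}=q_a(x)$. Hence $M_a$ is the OR of the following monotone CNFs:

- $z_1\wedge G_{w,c}$, for $\sum c_{ij}$ even;
- $z_2\wedge G_{w,c}$, for $\sum c_{ij}$ odd;
- $\bigwedge_i[\,|x^i|\ge w_i\,]$, for all $w$ with sum $\ell/2+1$.

There are at most $2(\ell+2)^b2^{b^2}=2^{O(\ell^{2/3})}$ of them. □

**Theorem 5.2** *Fix $0<c<1/2$. There is a class $\mathcal M$ of depth-3 monotone formulas and a monotone CNF $g$ such that $\mathcal M^{[g]}$ consists of depth-4 monotone formulas, all these formulas have size $n^{o(1)}$, and the following hold.*

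1. *No learner making $\mathrm{poly}(n)$ QSQs of tolerance $1/\mathrm{poly}(n)$ learns $\mathcal M$ to accuracy $1-1/\log n$.*
2. *No such learner learns $\mathcal M^{[g]}$ to accuracy $\frac12+2^{-(\log n)^c}$.*
3. *The subclass $\mathcal M^g$ is learnable to accuracy $1-\epsilon$ in polynomial time, with $\mathrm{polylog}(n)$ QSQs of tolerance $\min\{1/\mathrm{polylog}(n),\epsilon/4\}$.*

**Proof:** Choose $0<\alpha<\min\{1/2,1-2c\}$ and an even $\ell=\Theta(\log^{1+\alpha}n)$. Then $N=2^\ell=n^{\omega(1)}$, while the formulas of Lemma 5.1 have size $n^{o(1)}$. Padding to $n$ variables tensors the examples with a known state and affects none of the bounds. In parts 1 and 2 we may assume $\tau\le1/n$.

*Part 1.* We can write $\psi_{M_a}=v_0+\sum_xq_a(x)v_x$. Here $v_0=\mathbf E_a\psi_{M_a}$ has norm at most 1. The vector $v_x$ is half the difference of the two possible components of the example at $x$, so the $v_x$ are orthogonal and have squared norm at most $1/N$. By Lemma 3.4, every query has variance at most $64/N$.

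The mean $\mathbf E_aM_a$ is $0$ when $|x|=\ell/2$ and $z_1\ne z_2$, and is $\pm1$ elsewhere. So $\mathbf E|\mathbf E_aM_a|=1-\delta$, where $\delta=\lambda/2=\omega(1/\log n)$. Chebyshev's inequality and Lemma 2.3 give part 1.

*Part 2.* Let $g$ be the AND of $s=\lceil2^w\ln2\rceil$ disjoint clauses of width $w=\lceil4(\log n)^c/\delta\rceil$. Our choice of $\alpha$ gives $w=o(\log n)$, so $k=ws=n^{o(1)}$. The clauses of $g$ merge with the top gates from Lemma 5.1, giving depth 4 and size $n^{o(1)}$.

The function $g$ accepts with probability $\frac12\pm O(2^{-w})$. Two independent completions of a random restriction $\rho$ are both accepted with probability
$$\big(1-2\cdot2^{-w}+2^{-w}(1-\delta/2)^w\big)^s\le\tfrac14+O(e^{-\delta w/2}).$$
Hence $\mathbf E_\rho(\mathbf Eg_\rho)^2=O(e^{-\delta w/2})$, and by Cauchy–Schwarz
$$\mathrm{ExpBias}_\delta(g)\le\tfrac12+O(e^{-\delta w/4})=\tfrac12+o(2^{-(\log n)^c}).$$
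Part 2 follows from Lemma 4.4 with $\nu=64/N$.

*Part 3.* By Fact 2.1, $W^{\ge2}[g]\ge1/2$. So one example of $g\otimes M_a$ yields two copies of $\phi_{M_a}$ with probability at least $1/4$.

In each copy, measure $z$ and whether $x$ lies in the middle layer $A$. With probability $\lambda/4$ we find $z=(1,0)$ and $x\in A$, which leaves the state $|A|^{-1/2}\sum_{x\in A}q_a(x)|x\rangle$. Lemma 3.3 then produces $a$, with overall probability $\Omega(\lambda^4)=\Omega(\ell^{-2})$. By Lemma 2.4, $O(\ell^3)$ queries suffice. □
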